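# Effective Resistance Determines the Worst-Case Error of Kronecker-Type Sketches for Low Multilinear Rank Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast randomized algorithms for low multilinear rank approximation multiply each unfolding of a tensor by a Kronecker product of Gaussian matrices, or by their Khatri–Rao product, which keeps only some of its columns. We ask which sets of columns are good. For third-order tensors such a set is a bipartite graph. We prove that it achieves error $1+\varepsilon$ on every tensor if and only if, up to absolute constants, an effective resistance of the graph is at most $\varepsilon$. For target rank $\mu$, the full Kronecker product therefore needs order $\mu/\varepsilon$ vectors in each factor. A complete bipartite graph with pendant edges needs only $O(\mu/\varepsilon)$ columns and $O(\sqrt{\mu/\varepsilon})$ products of the full tensor with a vector. Both counts are optimal among all graphs. This construction and its optimality extend to tensors of every order.

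**Keywords:** randomized algorithms; low multilinear rank approximation; Kronecker product; Khatri–Rao product; effective resistance.

**AMS subject classifications:** 15A69, 65F55, 68W20.

## 1 Introduction

The Tucker format compresses a multiway array by projecting each mode onto a subspace of small dimension [14]. Randomized algorithms find these subspaces by multiplying each unfolding by a random test matrix. With an unstructured Gaussian matrix, $O(\mu/\varepsilon)$ columns give a squared error within a factor $1+\varepsilon$ of the best rank-$\mu$ error [11]. Zhou *et al.* [19] use such matrices for tensors. Che and Wei [6] replace them by Khatri–Rao products, which are cheaper to generate. For an $I\times I\times I$ tensor, both sketches take order $\mu I^3$ operations.

Che, Wei and Yan [7] propose the Kronecker product of two Gaussian matrices, each consisting of $L\approx\sqrt\mu$ vectors. This lowers the cost to order $\sqrt\mu\,I^3$ and works well in their experiments. However, their error bound [7, Theorem 4.1] cannot hold for every tensor. Let
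$$\mathcal A=\sum_{k=1}^{\mu}u_k\circ e_k\circ e_1,$$
where $u_1,\dots,u_\mu$ are linearly independent. Every unfolding has rank at most $\mu$, so the bound predicts zero error. Yet the mode-1 sketch has rank at most $L$ and does not determine the span of the $u_k$. (The step that fails is the second inequality of [7, Lemma 5.1].)

The Kronecker product uses all pairs of random vectors, and the Khatri–Rao product uses only the diagonal pairs. There are many other choices, which leads to the following problem.

**Problem 1.1.** Let $g_1,g_2,\dots$ and $h_1,h_2,\dots$ be independent standard Gaussian vectors. For which finite sets $\Gamma$ of pairs $(i,j)$ does the span of the vectors $\mathcal A\times_2g_i^\top\times_3h_j^\top$ contain a near-optimal mode-1 factor, whatever the tensor $\mathcal A$? Which of these sets is cheapest?

Earlier analyses treat the two standard choices. For Khatri–Rao products of fixed order, Camaño *et al.* [5] obtain a constant-factor error with $O(\mu)$ columns. They use a subspace injection property, which alone does not imply error $1+\varepsilon$ [17]. Beretta and Musco [2] obtain a subspace embedding with $\tilde O(\mu/\varepsilon^2)$ columns, improving on bounds such as those in [16]. Minster *et al.* [15] analyze Kronecker products of subsampled Hadamard matrices and require order $\mu^2$ columns in each factor. Haselby *et al.* [12] study both structures for streamed tensors.

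The closest square-root phenomenon that we know is due to Amsel *et al.* [1]. They approximate a matrix from a $q$-dimensional linear family with $\tilde O(\sqrt q)$ adaptively chosen left and right products, within a factor $3+\varepsilon$ and a small additive error. We know of no earlier treatment of general sets $\Gamma$.

We solve Problem 1.1 up to absolute constants and without logarithmic losses. To each $\Gamma$ we attach an electrical network, and we show that its resistance governs the worst-case error from above and from below. This identifies an optimal set, obtained by adding $2L^2$ columns to the $L^2$ columns of [7]. The new sketch costs at most three times as much as that of [7]. It recovers every unfolding of rank at most $L^2$ exactly, and its relative excess error is $O(\mu/L^2)$ on every tensor.

We write tensors in calligraphic letters and put $[n]=\{1,\dots,n\}$. The symbols $\otimes$ and $\circ$ denote the Kronecker and outer products, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. A matrix $V$ is orthonormal if $V^\top V$ is the identity.

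Sections 2 and 3 collect the definitions. Section 4 presents the algorithm, the main theorems and the costs. Section 5 contains the proofs, Section 6 treats higher orders, and Section 7 concludes.

## 2 Preliminaries

Let $\mathcal A$ have order $N=d+1$. We order the columns of its mode-1 unfolding so that
$$A_{(1)}(x_1\otimes\dots\otimes x_d)=\mathcal A\times_2x_1^\top\cdots\times_Nx_d^\top ,$$
and likewise in the other modes. For orthonormal matrices $Q_n$ we have [18]
$$\|\mathcal A-\mathcal A\times_1Q_1Q_1^\top\cdots\times_NQ_NQ_N^\top\|_F^2\le\sum_{n=1}^N\|A_{(n)}-Q_nQ_n^\top A_{(n)}\|_F^2. \tag{2.1}$$
It is therefore enough to study one unfolding. For a matrix $A$ and a real number $r\ge0$, put
$$\tau_r(A)=\sum_{i>r}\sigma_i(A)^2 .$$
This is the smallest squared Frobenius error of an approximation of rank at most $r$. For $r<1$ it equals $\|A\|_F^2$.

### 2.1 Second moments of random matrices

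For a standard Gaussian vector $g$ and any square matrix $M$,
$$\mathbb E\langle gg^\top-I,M\rangle^2=2\|(M+M^\top)/2\|_F^2\le2\|M\|_F^2. \tag{2.2}$$

**Lemma 2.1.** Let $S\subseteq[d]$. Let $Z_j$, $j\in S$, be independent random square matrices with $\mathbb E\langle Z_j,M\rangle^2\le c\|M\|_F^2$ for all $M$, and let $Z_j=I$ for $j\notin S$. Then, for fixed vectors $x$ and $y$,
$$\mathbb E\big(x^\top(Z_1\otimes\dots\otimes Z_d)y\big)^2\le c^{|S|}\|x\|_2^2\|y\|_2^2 .$$

*Proof.* Reshape $x,y$ into matrices $X,Y$ whose rows are indexed by the modes in $S$. The bilinear form equals $\langle\bigotimes_{j\in S}Z_j,XY^\top\rangle$. By independence, the second moment matrix of $\bigotimes_{j\in S}\operatorname{vec}Z_j$ is a Kronecker product of matrices of norm at most $c$. Finally, $\|XY^\top\|_F\le\|x\|_2\|y\|_2$. ∎

## 3 Range finders and resistances

For a matrix $A$ and a test matrix $\Omega$, let $\Pi$ be the orthogonal projector onto the range of $A\Omega$. Write $A^\Omega=(I-\Pi)A$ for the residual. For every vector $y$,
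$$\|A^\Omega y\|_2=\min_w\|A(y-\Omega w)\|_2. \tag{3.1}$$
Hence adding columns to $\Omega$ never increases $\|A^\Omega y\|_2$, and
$$\|(A^{\Omega_1})^{\Omega_2}y\|_2=\|A^{[\Omega_1,\Omega_2]}y\|_2. \tag{3.2}$$

Let $\operatorname{err}_\mu(A,\Omega)$ be the minimum of $\|A-Y\|_F^2$ over matrices $Y$ of rank at most $\mu$ whose columns lie in the range of $A\Omega$. For such $Y$ we have $\|A-Y\|_F^2=\|A^\Omega\|_F^2+\|\Pi A-Y\|_F^2$. Thus $\operatorname{err}_\mu(A,\Omega)\ge\|A^\Omega\|_F^2$. The minimum is attained at $Y=QQ^\top A$, where $Q$ holds the leading $\min(\mu,\operatorname{rank}\Pi A)$ left singular vectors of $\Pi A$.

**Definition 3.1.** A *pattern* is a nonempty set $\Gamma\subseteq J_1\times\dots\times J_d$, where the $J_j$ are finite sets of *vertices*. Its elements are called *edges*. To each vertex $i\in J_j$ attach an independent standard Gaussian vector $g^{(j)}_i$. The test matrix $\Omega_\Gamma$ has the columns
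$$g^{(1)}_{e_1}\otimes\dots\otimes g^{(d)}_{e_d},\qquad e\in\Gamma .$$

For $N=3$, a pattern is a bipartite graph, and we write its columns as $g_i\otimes h_j$. A *unit flow* is a real function $w$ on $\Gamma$, of arbitrary signs, with $\sum w_{ij}=1$. Put $w_{i\cdot}=\sum_jw_{ij}$ and $w_{\cdot j}=\sum_iw_{ij}$.

**Definition 3.2.** For real $p,q,r\ge1$, let
$$\mathcal E_{p,q}(w)=p\sum_iw_{i\cdot}^2+q\sum_jw_{\cdot j}^2+pq\sum_{i,j}w_{ij}^2,$$
$$R_{p,q}(\Gamma)=\min_{w\text{ unit flow}}\mathcal E_{p,q}(w),\qquad R_r(\Gamma)=\max_{p,q\ge1,\ pq\le r}R_{p,q}(\Gamma).$$

To interpret this, join a source to every left vertex by a resistor $p$, and every right vertex to a sink by a resistor $q$. Give each edge of $\Gamma$ the resistance $pq$. By Thomson's principle [9], $R_{p,q}(\Gamma)$ is the effective resistance between the source and the sink.

## 4 The proposed algorithm and its analysis

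### 4.1 Framework for the algorithm

**Algorithm 4.1.**

*Input:* a third-order tensor $\mathcal A$, target ranks $\mu_1,\mu_2,\mu_3$, and patterns $\Gamma_1,\Gamma_2,\Gamma_3$.

*Output:* orthonormal matrices $Q_1,Q_2,Q_3$.

For $n=1,2,3$:

1. Draw the Gaussian vectors of $\Gamma_n$ and compute $B_n=A_{(n)}\Omega_{\Gamma_n}$ by mode products.
2. Compute an orthonormal basis $Q_n$ of the range of $B_n$.
3. Optionally, if $Q_n$ has more than $\mu_n$ columns, replace it by the $\mu_n$ leading left singular vectors of $Q_nQ_n^\top A_{(n)}$.

Our main theorem applies to every pattern. Its upper bound is stated for the truncated error and its lower bound for the untruncated error, so both hold with or without Step 3.

**Theorem 4.1.** There is an absolute constant $C$ such that the following holds for every bipartite pattern $\Gamma$ and every integer $\mu\ge1$.

(a) For every third-order tensor, with $A=A_{(1)}$, and every $0<\varepsilon\le1$,
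$$\mathbb P\big\{\operatorname{err}_\mu(A,\Omega_\Gamma)>(1+\varepsilon)\tau_\mu(A)\big\}\le \frac{C\,R_\mu(\Gamma)}{\varepsilon}.$$

(b) For every $0<\delta<1$ there is a third-order tensor whose unfolding $A=A_{(1)}$ has $\tau_\mu(A)>0$ and, with probability at least $1-\delta$, satisfies
$$\|A^{\Omega_\Gamma}\|_F^2\ge\Big(1+\frac{\delta\,R_\mu(\Gamma)}{96}\Big)\tau_\mu(A).$$

By (2.1) and part (a), the output of Algorithm 4.1 satisfies
$$\|\mathcal A-\mathcal A\times_1Q_1Q_1^\top\times_2Q_2Q_2^\top\times_3Q_3Q_3^\top\|_F^2\le(1+\varepsilon)\sum_{n=1}^3\tau_{\mu_n}(A_{(n)})$$
with probability at least $1-C\varepsilon^{-1}\sum_nR_{\mu_n}(\Gamma_n)$.

The theorem also shows that exact recovery, an algebraic property, forces stability.

**Corollary 4.1.** Suppose that $A^{\Omega_\Gamma}=0$ almost surely for every third-order tensor whose unfolding $A$ has rank at most $\rho$. Then $R_\mu(\Gamma)\le8\sqrt{\mu/\rho}$ for $\mu\le\rho$. Hence, on any tensor, the relative excess error at rank $\mu$ is $O(\sqrt{\mu/\rho})$ with probability $0.99$, provided that $\mu/\rho$ is below an absolute constant.

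We now describe the optimal pattern. The *corona* $\Gamma^{\rm cor}_L$ is the complete bipartite graph $K_{L,L}$ with $L$ new leaves attached to each of its $2L$ vertices. Its $3L^2$ columns are
$$g_i\otimes h_j,\qquad g_i\otimes h'_{ij},\qquad g'_{ij}\otimes h_j\qquad(i,j\in[L]),$$
where all the vectors $g_i,h_j,g'_{ij},h'_{ij}$ are independent. The first group is the test matrix of [7].

**Theorem 4.2.** (a) If $\operatorname{rank}A_{(1)}\le L^2$, then $A_{(1)}\Omega_{\Gamma_L^{\rm cor}}$ almost surely has the same range as $A_{(1)}$.

(b) For every $\mu\ge1$, we have $R_\mu(\Gamma_L^{\rm cor})\le(4\mu+1)/L^2$.

### 4.2 Computational complexity analysis

As in [7], we count the operations in dense mode products. A *cover* of $\Gamma$ is a set of vertices that meets every edge. Let $\nu(\Gamma)$ be the smallest size of a cover.

If every column of the sketch is formed by successive products with its own factors, then the vectors applied to the full tensor form a cover. Conversely, any cover can be used for these first products. For an $I\times I\times I$ tensor, Step 1 thus costs
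$$2\nu(\Gamma)I^3+2|\Gamma|I^2$$
operations per mode. For the corona this is $4LI^3+6L^2I^2$, against $2LI^3+2L^2I^2$ in [7].

At a fixed success probability, Theorems 4.1 and 4.2 allow $L=O(\sqrt{\mu/\varepsilon})$. The next theorem, with $d=2$, shows that the corona then has the smallest possible order of columns, of random vectors, and of products with the full tensor.

**Theorem 4.3.** Let $\Gamma\subseteq J_1\times\dots\times J_d$ and $0<\varepsilon\le1$. Suppose that, for every tensor of order $d+1$, the unfolding $A$ satisfies $\|A^{\Omega_\Gamma}\|_F^2\le(1+\varepsilon)\tau_\mu(A)$ with probability greater than $1/2$. Then
$$|\Gamma|\ge c_d\,\frac\mu\varepsilon,\qquad \min_j|J_j|\ge c_d\,\frac\mu\varepsilon,\qquad\nu(\Gamma)\ge c_d\Big(\frac\mu\varepsilon\Big)^{1/d},$$
where $c_d>0$ depends only on $d$.

**Remark 4.1.** These counts concern the sketch. Step 3, like the formation of the core from the untruncated factors, takes $O(|\Gamma|I^3)$ operations. We do not analyze the cheaper truncation by the SVD of $B_n$ that is used in [7]. Theorem 4.3 compares patterns only, and it does not cover sparse test matrices or fast matrix multiplication.

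### 4.3 Comparison with the existing randomized algorithms

The Kronecker sketch is a complete bipartite graph, and the Khatri–Rao sketch is a matching. In both cases the uniform flow minimizes each of the three sums in $\mathcal E_{p,q}$, by the Cauchy–Schwarz inequality. The last two columns of the table give the orders that are necessary and sufficient for error $1+\varepsilon$.

| Pattern | $R_\mu$ | Columns | Products with the full tensor |
|---|---|---|---|
| Kronecker, $K_{L,L}$ [7] | $(\mu+1)/L+\mu/L^2$ | $(\mu/\varepsilon)^2$ | $\mu/\varepsilon$ |
| Khatri–Rao, $m$ edges [6] | $(2\mu+1)/m$ | $\mu/\varepsilon$ | $\mu/\varepsilon$ |
| Corona | at most $(4\mu+1)/L^2$ | $\mu/\varepsilon$ | $\sqrt{\mu/\varepsilon}$ |

In $K_{L,L}$, the whole current passes through only $L$ source resistors. In the corona, it can enter through $L^2$ leaves, cross $K_{L,L}$ backwards, and leave through the other $L^2$ leaves.

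## 5 Proofs of the main theorems

### 5.1 Some lemmas

The upper bound rests on the following second moment property. We do not use subspace embeddings.

**Definition 5.1.** Let $r\ge1$ be real. A random matrix $\Omega$ is *$(r,\kappa)$-regular* if
$$\mathbb E\|A^\Omega V\|_F^2\le\kappa\|A\|_F^2$$
for every fixed $A$ and every fixed orthonormal $V$ with at most $r$ columns.

The first lemma uses Hoeffding's decomposition [13], as in the variance formulas for incomplete U-statistics [3]. The additional idea is to choose a different flow for each coordinate in the HOSVD basis.

**Lemma 5.1.** For every bipartite pattern $\Gamma$, the matrix $\Omega_\Gamma$ is $(r,8R_r(\Gamma))$-regular.

*Proof.* Normalize $\|A\|_F=1$. Reshape the rows of $A$ into matrices $A_k$, so that $A(g\otimes h)$ has the entries $\langle A_k,gh^\top\rangle$. Orthogonal changes of basis in modes 2 and 3 preserve the Gaussian law. We may therefore assume that
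$$\sum_kA_kA_k^\top=\operatorname{diag}(\alpha_a),\qquad\sum_kA_k^\top A_k=\operatorname{diag}(\beta_b).$$
The numbers $\alpha_a,\beta_b$ are nonnegative, and $\sum\alpha_a=\sum\beta_b=1$.

For $\alpha,\beta\in[0,1]$, define
$$\phi(\alpha,\beta)=\min_{w\text{ unit flow}}\Big(\beta\sum_iw_{i\cdot}^2+\alpha\sum_jw_{\cdot j}^2+\sum_{i,j}w_{ij}^2\Big).$$
If $\alpha\beta\ge1/r$, then $\phi=\alpha\beta R_{1/\alpha,1/\beta}\le\alpha\beta R_r$. Otherwise, increase $\alpha$ and $\beta$ within $[0,1]$ until their product is $1/r$. This does not decrease $\phi$. In both cases,
$$\phi(\alpha,\beta)\le(\alpha\beta+1/r)R_r. \tag{5.1}$$

Let $w^{ab}$ attain $\phi(\alpha_a,\beta_b)$. Reshape a given vector $y$ into a matrix $Y$, and define matrices $Y_{ij}$ by $Y_{ij}(a,b)=w^{ab}_{ij}Y(a,b)$. Then $\sum Y_{ij}=Y$. The matrix
$$\widehat Y=\sum_{(i,j)\in\Gamma}g_ig_i^\top Y_{ij}h_jh_j^\top$$
is a linear combination of the $g_ih_j^\top$, so it corresponds to a vector in the range of $\Omega_\Gamma$. Put $Z_i=g_ig_i^\top-I$ and $Z_j'=h_jh_j^\top-I$. Then
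$$\widehat Y-Y=\sum_iZ_iY_{i\cdot}+\sum_jY_{\cdot j}Z'_j+\sum_{i,j}Z_iY_{ij}Z'_j ,$$
where a dot again denotes summation.

Any two of these terms are uncorrelated, because some centered independent factor occurs in only one of them. By (2.2) and Lemma 2.1,
$$\sum_k\mathbb E\langle A_k,Z_iY_{i\cdot}\rangle^2\le2\sum_k\|A_kY_{i\cdot}^\top\|_F^2=2\sum_{a,b}\beta_bY_{i\cdot}(a,b)^2,$$
$$\sum_k\mathbb E\langle A_k,Y_{\cdot j}Z_j'\rangle^2\le2\sum_k\|Y_{\cdot j}^\top A_k\|_F^2=2\sum_{a,b}\alpha_aY_{\cdot j}(a,b)^2,$$
$$\sum_k\mathbb E\langle A_k,Z_iY_{ij}Z_j'\rangle^2\le4\|Y_{ij}\|_F^2 .$$
Adding these bounds and using (3.1) and (5.1), we obtain
$$\mathbb E\|A^{\Omega_\Gamma}y\|_2^2\le4\sum_{a,b}\phi(\alpha_a,\beta_b)Y(a,b)^2\le4R_r\sum_{a,b}(\alpha_a\beta_b+1/r)Y(a,b)^2 .$$

Now sum over the columns $y$ of $V$. Each row of $V$ has norm at most one, $\sum_{a,b}\alpha_a\beta_b=1$, and $\|V\|_F^2\le r$. The total is therefore at most $8R_r$. ∎

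Regularity gives an error proportional to $\|A\|_F^2$. To replace this by $\tau_r(A)$, we show that one regular sketch removes most of the large singular values and hardly increases the tail.

**Lemma 5.2.** Let $\Omega$ be $(r,\kappa)$-regular and let $A$ be fixed. There is a random variable $X\ge0$ with $\mathbb EX\le8\kappa$ such that
$$\tau_{Xr}(A^\Omega)\le(1+X)\tau_r(A).$$

*Proof.* Let $V$ hold the leading $\lfloor r\rfloor$ right singular vectors of $A$, or all of them if there are fewer. Put $A_\perp=A(I-VV^\top)$ and $\tau=\|A_\perp\|_F^2=\tau_r(A)$. Define
$$\widetilde A=\begin{pmatrix}r^{-1/2}V^\top\\ \tau^{-1/2}A_\perp\end{pmatrix},\qquad D=V-\Omega(\widetilde A\Omega)^\dagger\widetilde AV,\qquad X=4\|\widetilde AD\|_F^2,$$
where the second block of $\widetilde A$ is omitted if $\tau=0$. Since $\widetilde AD=\widetilde A^\Omega V$ and $\|\widetilde A\|_F^2\le2$, we have $\mathbb EX\le8\kappa$. Moreover,
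$$\|V^\top D\|_F^2\le Xr/4,\qquad\|A_\perp D\|_F^2\le X\tau/4 .$$
Separating the singular values above $1/2$, write $V^\top D=M_0+M_1$ with $\|M_0\|_2\le1/2$ and $\operatorname{rank}M_1\le Xr$.

Let $B=A^\Omega=(I-\Pi)A$. Because $B\Omega=0$,
$$BV=BD=BV(M_0+M_1)+(I-\Pi)A_\perp D .$$
It follows that
$$BV=BVM_1(I-M_0)^{-1}+F,\qquad F=(I-\Pi)A_\perp D(I-M_0)^{-1}.$$
The first term has rank at most $Xr$, and $\|F\|_F^2\le X\tau$.

Since $B=BVV^\top+(I-\Pi)A_\perp$, the matrix $B$ differs from a matrix of rank at most $Xr$ by $FV^\top+(I-\Pi)A_\perp$. These two terms have orthogonal row spaces, so their sum has squared norm at most $X\tau+\tau$. ∎

We next apply independent blocks to successive residuals, a device familiar from adaptive sampling [8]. Here it appears only in the analysis, and the quantity that decreases geometrically is the rank.

**Lemma 5.3.** Let $K\ge2$ and $r_t=\mu/K^t$, and let $T$ be the last index with $r_T\ge1$. Suppose that $\Omega$ contains independent column submatrices $\Omega_*,\Omega_0,\dots,\Omega_T$. Suppose that $\Omega_*$ is $(\mu,\kappa)$-regular and that each $\Omega_t$ is $(r_t,2^{-t}\kappa)$-regular. Then, for every $A$ and $0<\varepsilon\le1$,
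$$\mathbb P\{\operatorname{err}_\mu(A,\Omega)>(1+\varepsilon)\tau_\mu(A)\}\le17K\kappa/\varepsilon .$$

*Proof.* Put $\tau=\tau_\mu(A)$, $A_0=A$ and $A_{t+1}=A_t^{\Omega_t}$. Apply Lemma 5.2 to $A_t$ and $\Omega_t$, conditionally on the earlier blocks. This gives variables $X_t$ with $\mathbb E\sum_tX_t\le16\kappa$.

The event $\mathcal G=\{\sum_tX_t\le1/K\}$ has probability at least $1-16K\kappa$. On $\mathcal G$ we have $X_tr_t\le r_{t+1}$, and so
$$\tau_{r_{t+1}}(A_{t+1})\le(1+X_t)\tau_{r_t}(A_t).$$
Since $r_{T+1}<1$, this gives $\|A_{T+1}\|_F^2\le e^{1/K}\tau\le2\tau$ on $\mathcal G$.

Let $V$ be as in Lemma 5.2 for $A$ and $r=\mu$. Condition on $\Omega_0,\dots,\Omega_T$ and suppose that $\mathcal G$ holds. By (3.2), the regularity of $\Omega_*$ and Markov's inequality,
$$\|A^\Omega V\|_F^2\le\|A_{T+1}^{\Omega_*}V\|_F^2\le\varepsilon\tau$$
except with probability at most $2\kappa/\varepsilon$. This includes the case $\tau=0$, in which $A_{T+1}=0$. Finally,
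$$\operatorname{err}_\mu(A,\Omega)\le\|A-\Pi AVV^\top\|_F^2=\tau+\|A^\Omega V\|_F^2,$$
and $16K\kappa+2\kappa/\varepsilon\le17K\kappa/\varepsilon$. ∎

Vertex-disjoint subgraphs give independent blocks. The next lemma finds them inside any graph of small resistance, for all $(p,q)$ at once.

**Lemma 5.4.** If $R=R_r(\Gamma)<1/64$, then $\Gamma$ has vertex-disjoint subpatterns $\Gamma^+$ and $\Gamma^-$ with $R_r(\Gamma^\pm)\le640R$.

*Proof.* Let $\mathcal P$ consist of the pairs $(2^k,r/2^k)$ for integers $0\le k\le\log_2r$. Then
$$\sum_{(p,q)\in\mathcal P}(1/p+1/q)\le4. \tag{5.2}$$
Every pair $(p',q')$ with $p',q'\ge1$ and $p'q'\le r$ satisfies $p'\le2p$ and $q'\le q$ for some $(p,q)\in\mathcal P$. It therefore suffices to obtain $R_{p,q}(\Gamma^\pm)\le320R$ on $\mathcal P$.

Give the left and right vertices independent uniform signs $\xi_i$ and $\zeta_j$. Let $\Gamma^\pm$ consist of the edges whose two ends both have the sign $\pm$. For $(p,q)\in\mathcal P$, let $w$ be the optimal unit flow, and put
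$$w^\pm_{ij}=(1\pm\xi_i)(1\pm\zeta_j)w_{ij},\qquad s^\pm=\sum_{i,j}w^\pm_{ij}.$$
The function $w^\pm$ is supported on $\Gamma^\pm$, and
$$\mathbb E(s^\pm-1)^2=\sum_iw_{i\cdot}^2+\sum_jw_{\cdot j}^2+\sum_{i,j}w_{ij}^2\le R(1/p+1/q).$$
By Chebyshev's inequality and (5.2), all the sums $s^\pm$ are at least $1/2$, except with probability at most $32R<1/2$.

Next, $w^\pm_{i\cdot}=(1\pm\xi_i)(w_{i\cdot}\pm\sum_j\zeta_jw_{ij})$, and similarly for $w^\pm_{\cdot j}$. Hence $\mathcal E_{p,q}(w^\pm)\le16R+8D_{p,q}$, where
$$D_{p,q}=p\sum_i\Big(\sum_j\zeta_jw_{ij}\Big)^2+q\sum_j\Big(\sum_i\xi_iw_{ij}\Big)^2 .$$
We have $\mathbb ED_{p,q}=(p+q)\sum w_{ij}^2\le R(1/p+1/q)$. By (5.2) and Markov's inequality, $\sum_{\mathcal P}D_{p,q}\le8R$ with probability at least $1/2$.

Some choice of signs therefore has both properties. For this choice, each $w^\pm/s^\pm$ is a unit flow on $\Gamma^\pm$ with energy at most $4\cdot80R$. ∎

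The lower bounds use potentials, which are dual to flows. We state the last lemma for every order. For $S\subseteq[d]$, write $e_S=(e_j)_{j\in S}$ and $p_S=\prod_{j\in S}p_j$.

**Lemma 5.5.** Let $p_1,\dots,p_d$ be positive integers with product $P\le\mu$. For each nonempty $S\subseteq[d]$, let $f_S$ be a real function on $\prod_{j\in S}J_j$. Assume that
$$\sum_{S\ne\emptyset}f_S(e_S)=1\quad\text{for all }e\in\Gamma,\qquad\text{and put}\qquad c=\sum_{S\neq\emptyset}\frac{\|f_S\|_2^2}{p_S}.$$
For every $0<\delta<1$ there is a tensor of order $d+1$ whose unfolding $A$ has $\tau_\mu(A)>0$ and, with probability at least $1-\delta$, satisfies
$$\|A^{\Omega_\Gamma}\|_F^2\ge\Big(1+\frac{\delta}{8(2^d-1)c}\Big)\tau_\mu(A).$$

*Proof.* Let the $j$th sketched mode have $p_j$ *head* coordinates and $n$ *tail* coordinates, where $n>\mu$ will be large. The *type* of a multi-index is the set of modes in which it lies in the tail.

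Let $A$ be square and diagonal. Its squared entries are $\lambda=1/(Pc)$ at type $\emptyset$ and $1/(n^{|S|}p_{S^c})$ at type $S\neq\emptyset$. Each nonempty type contributes one to $\|A\|_F^2$, and there are $P$ indices of type $\emptyset$. Hence $0<\tau_\mu(A)\le2^d-1$.

Write $\Omega=\Omega_\Gamma$. The projector $\Pi$ has trace at most $|\Gamma|$, and the squared entries of nonempty type are at most $1/n$. The columns of nonempty type therefore contribute at least
$$2^d-1-|\Gamma|/n \tag{5.3}$$
to $\|A^\Omega\|_F^2$.

Let $G_j\in\mathbb R^{n\times|J_j|}$ collect the tail parts of the vectors $g_i^{(j)}$. By the law of large numbers, $G_j^\top G_j/n\to I$. Choose $n$ so large that $|\Gamma|/n\le\delta/(24c)$ and that, with probability at least $1-\delta/2$,
$$\prod_{j\in S}\frac{\sigma_{\min}(G_j)^2}{n}\ge\frac12\qquad\text{for all }S. \tag{5.4}$$

Fix a multi-index $a$ of type $\emptyset$, and let $y_a$ be its coordinate vector. Put $\gamma_S(i)=\prod_{j\in S}g^{(j)}_{i_j}(a_j)$. For a coefficient vector $w\in\mathbb R^\Gamma$, define
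$$u_S(i)=\sum_{e\in\Gamma:\ e_S=i}w_e\,\gamma_{S^c}(e_{S^c}).$$
In particular, $u_\emptyset$ is the entry of $\Omega w$ at $a$.

The entries of $\Omega w$ of type $S\ne\emptyset$ whose head coordinates agree with $a$ form the vector $(\bigotimes_{j\in S}G_j)u_S$. Under (5.4), we get
$$\|A(y_a-\Omega w)\|_2^2\ge\lambda(1-u_\emptyset)^2+\sum_{S\ne\emptyset}\frac{\|u_S\|_2^2}{2p_{S^c}} .$$
The hypothesis on the $f_S$ gives the identity
$$1=(1-u_\emptyset)+\sum_{S\ne\emptyset}\sum_if_S(i)\gamma_S(i)u_S(i).$$
By the Cauchy–Schwarz inequality and (3.1), it follows that $\|A^\Omega y_a\|_2^2\ge1/W_a$, where
$$W_a=\frac1\lambda+2\sum_{S\ne\emptyset}p_{S^c}\sum_if_S(i)^2\gamma_S(i)^2,\qquad\mathbb EW_a=3Pc .$$

With probability at least $1-\delta/2$ we have $\sum_aW_a\le6P^2c/\delta$. Then
$$\sum_a\frac1{W_a}\ge\frac{P^2}{\sum_aW_a}\ge\frac{\delta}{6c}.$$
Together with (5.3), this yields $\|A^\Omega\|_F^2\ge2^d-1+\delta/(8c)$ with probability at least $1-\delta$. ∎

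### 5.2 Proving Theorem 4.1 and Corollary 4.1

*Proof of Theorem 4.1(a).* Put $R=R_\mu(\Gamma)$, $K=1280^2$ and $C=17K\cdot8\cdot640^2$. We may assume $640R<1/64$, since otherwise the bound exceeds one.

Replacing $(p,q)$ by $(\sqrt Kp,\sqrt Kq)$ multiplies every energy by at least $\sqrt K$. Hence every pattern satisfies
$$R_{r/K}\le R_r/1280\qquad(r\ge K). \tag{5.5}$$

Let $r_t$ and $T$ be as in Lemma 5.3. By Lemma 5.4, split $\Gamma$ into $\Gamma_*$ and $\Lambda_0$, each with $R_\mu\le640R$. Suppose inductively that $R_{r_t}(\Lambda_t)\le640\cdot2^{-t}R$. Split $\Lambda_t$ into $\Gamma_t$ and $\Lambda_{t+1}$, each with $R_{r_t}\le640^2\,2^{-t}R$. If $t<T$, then (5.5) gives $R_{r_{t+1}}(\Lambda_{t+1})\le640\cdot2^{-t-1}R$, and the induction continues.

The patterns $\Gamma_*,\Gamma_0,\dots,\Gamma_T$ are vertex-disjoint, so their test matrices are independent. By Lemma 5.1, they satisfy the hypotheses of Lemma 5.3 with $\kappa=8\cdot640^2R$. ∎

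*Proof of Theorem 4.1(b).* Round down a maximizing pair in Definition 3.2. This gives integers $p,q$ with $pq\le\mu$ and $R'=R_{p,q}(\Gamma)\ge R_\mu(\Gamma)/4$. The optimal unit flow satisfies the Lagrange condition
$$p\,w_{i\cdot}+q\,w_{\cdot j}+pq\,w_{ij}=R'\qquad((i,j)\in\Gamma).$$
The value of the constant follows on multiplying by $w_{ij}$ and summing.

Apply Lemma 5.5 with $(p_1,p_2)=(p,q)$ and
$$f_{\{1\}}(i)=\frac{p\,w_{i\cdot}}{R'},\qquad f_{\{2\}}(j)=\frac{q\,w_{\cdot j}}{R'},\qquad f_{\{1,2\}}(i,j)=\frac{pq\,w_{ij}}{R'},$$
where $w$ is extended by zero outside $\Gamma$. Then $c=\mathcal E_{p,q}(w)/R'^2=1/R'$. The relative excess error is thus at least $\delta R'/24\ge\delta R_\mu(\Gamma)/96$. ∎

*Proof of Corollary 4.1.* Let $s=\sqrt{\rho/\mu}\ge1$. Given $p,q\ge1$ with $pq\le\mu$, put $a=\lfloor sp\rfloor$ and $b=\lfloor sq\rfloor$. Apply the hypothesis to the $ab\times a\times b$ tensor whose unfolding is the identity. It shows that, for some realization, the columns of some $ab$ edges form a basis of $\mathbb R^a\otimes\mathbb R^b$.

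At most $b$ of these edges share a left vertex, and at most $a$ share a right vertex. The uniform flow on them has energy at most
$$\frac pa+\frac qb+\frac{pq}{ab}\le\frac4s+\frac4{s^2}\le\frac8s .$$
The last assertion follows from Theorem 4.1(a). ∎

### 5.3 Proving Theorems 4.2 and 4.3

*Proof of Theorem 4.2(a).* The argument trades left contractions against right contractions, in the spirit of the inequalities for ranks of slices in [4].

Regard the row space of $A_{(1)}$ as a space $\mathcal V$ of matrices, with $\dim\mathcal V\le L^2$. We must show that no nonzero $Y\in\mathcal V$ is orthogonal to all the columns of the test matrix. For a matrix space $\mathcal U$, let $a(\mathcal U)=\max_g\dim(g^\top\mathcal U)$. A Gaussian vector attains this maximum almost surely.

For $i=1,\dots,L$ in turn, impose the $L$ conditions $g_i^\top Yh'_{ij}=0$. Almost surely, each step lowers the dimension of the current space $\mathcal U$ by $\min(L,a(\mathcal U))$. Let $\mathcal W$ be the final space, and assume that it is nonzero. Put $a=a(\mathcal W)$. Since $a(\cdot)$ is monotone under inclusion, we have $a<L$ and $\dim\mathcal W\le L(L-a)$.

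Condition on $\mathcal W$, and let $H$ consist of any $a$ of the vectors $h_j$. We claim that $Y\mapsto YH$ is almost surely injective on $\mathcal W$. Fix $g_0$ with $\dim(g_0^\top\mathcal W)=a$. Almost surely $\dim(g_0^\top\mathcal WH)=a$. For all $g$ near $g_0$ we then have
$$\dim(g^\top\mathcal WH)\ge a\ge\dim(g^\top\mathcal W),$$
so multiplication by $H$ is injective on $g^\top\mathcal W$. If $Y\in\mathcal W$ and $YH=0$, then $g^\top Y=0$ for all these $g$, and hence $Y=0$.

Now, for $j=1,\dots,L$ in turn, impose on $\mathcal W$ the $L$ conditions $g_{ij}'^\top Yh_j=0$. Almost surely, each step either lowers the dimension by $L$ or forces $Yh_j=0$ on the remaining space. If a nonzero matrix survives, then fewer than $L-a$ steps are of the first kind. That matrix is then annihilated by more than $a$ of the $h_j$, which contradicts the claim. ∎

*Proof of Theorem 4.2(b).* Put the flow $1/L^2$ on each of the $2L^2$ pendant edges and $-1/L^2$ on each edge of $K_{L,L}$. The total is one, and the sum at each vertex of $K_{L,L}$ is zero. There are $L^2$ leaves on each side, so the energy is $(p+q+3pq)/L^2$. Finally, $p+q\le pq+1\le\mu+1$. ∎

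*Proof of Theorem 4.3.* By Lemma 5.5 with $\delta=1/2$, every admissible choice of $(p_j)$ and $(f_S)$ must have $c\ge x$, where $x=2^{-d-4}/\varepsilon$.

First take $p_j=\mu$ and $f_{\{j\}}=1$, with all other $p_i=1$ and all other $f_S=0$. Then $c=|J_j|/\mu$, so $|J_j|\ge x\mu$. The same bound holds after deleting isolated vertices, and therefore $|\Gamma|\ge x\mu$.

Next let the sets $U_j\subseteq J_j$ form a cover of size $\nu=\nu(\Gamma)$. Take every $p_j$ equal to $p=\lfloor\mu^{1/d}\rfloor$, and put
$$f_S(i)=(-1)^{|S|+1}\prod_{j\in S}\mathbf 1[i_j\in U_j].$$
This choice is admissible by inclusion–exclusion, and $c=\prod_j(1+|U_j|/p)-1\le(1+\nu/p)^d-1$. Thus $\nu\ge p\,((1+x)^{1/d}-1)$. We have $p\ge\mu^{1/d}/2$, and the ratio $((1+x)^{1/d}-1)/x^{1/d}$ is bounded away from zero for $x\ge2^{-d-4}$. The bound on $\nu$ follows. ∎

## 6 Generalization for the case of $N\ge4$

Let $d=N-1$. In the $j$th sketched mode, draw $L$ *shared* vectors $g^{(j)}_1,\dots,g^{(j)}_L$, and one *private* vector $h^{(j)}_{\mathbf i}$ for each $\mathbf i\in[L]^d$. All are independent standard Gaussian vectors.

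For each $\mathbf i$, the corona of order $N$ contains the columns
$$x_1\otimes\dots\otimes x_d,\qquad x_j\in\{g^{(j)}_{i_j},h^{(j)}_{\mathbf i}\},$$
except the one whose factors are all private. There are $(2^d-1)L^d$ columns, and the $dL$ shared vectors form a cover. For $d=2$ this is $\Gamma_L^{\rm cor}$.

**Theorem 6.1.** Let $\Omega$ be this test matrix. For every tensor of order $d+1$, with $A=A_{(1)}$, and every $0<\varepsilon\le1$,
$$\mathbb P\{\operatorname{err}_\mu(A,\Omega)>(1+\varepsilon)\tau_\mu(A)\}\le\frac{136\cdot64^d\,\mu}{\varepsilon L^d}.$$

*Proof.* Write $G^{(j)}_i=g^{(j)}_ig^{(j)\top}_i$ and $H^{(j)}_{\mathbf i}=h^{(j)}_{\mathbf i}h^{(j)\top}_{\mathbf i}$. In analogy with the Boolean sums of blending interpolation [10], define
$$M=\frac1{L^d}\sum_{\mathbf i\in[L]^d}\Big[\bigotimes_jH^{(j)}_{\mathbf i}-\bigotimes_j\big(H^{(j)}_{\mathbf i}-G^{(j)}_{i_j}\big)\Big].$$
The terms with only private factors cancel, so the range of $M$ lies in that of $\Omega$.

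Fix unit vectors $x,y$. The variables $x^\top(\bigotimes_jH^{(j)}_{\mathbf i}-I)y$ are independent and centered. Expand each factor as $I+(H^{(j)}_{\mathbf i}-I)$. The resulting terms are uncorrelated, so Lemma 2.1 bounds the variance by $\sum_{S\ne\emptyset}2^{|S|}\le3^d$.

The variables $x^\top\bigotimes_j(H^{(j)}_{\mathbf i}-G^{(j)}_{i_j})\,y$ have second moments at most $4^d$, by Lemma 2.1 with $c=4$. They are pairwise uncorrelated. Indeed, if $i_j\neq i_j'$, then $H^{(j)}_{\mathbf i}-G^{(j)}_{i_j}$ is centered and independent of all other factors for $\mathbf i$ and $\mathbf i'$. Consequently,
$$\mathbb E\big(x^\top(M-I)y\big)^2\le\frac{(3^{d/2}+2^d)^2}{L^d}\le\frac{4^{d+1}}{L^d}.$$
By (3.1), $\|A^\Omega V\|_F\le\|A(M-I)V\|_F$. Hence $\Omega$ is $(r,4^{d+1}r/L^d)$-regular for every $r\ge1$.

We may assume that $L^d\ge4^d\mu$, since otherwise the theorem is trivial. Take $K=2^{d+1}$ in Lemma 5.3. Choose disjoint subsets of $[L]$ of sizes $L_*=\lfloor L/4\rfloor$ and $L_t=\lfloor L/2^{t+2}\rfloor$ for $0\le t\le T$. Since $2^t\le\mu^{1/d}\le L/4$, we have $L_t\ge L/2^{t+3}$, and $L_*=L_0$.

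The multi-indices with all coordinates in one subset form a smaller corona, and these coronas are independent. They satisfy the hypotheses of Lemma 5.3 with $\kappa=4\cdot32^d\mu/L^d$. The bound $17K\kappa/\varepsilon$ is the one claimed. ∎

For fixed order and success probability, error $1+\varepsilon$ thus requires $O(\mu/\varepsilon)$ columns and $O((\mu/\varepsilon)^{1/(N-1)})$ products with the full tensor. Theorem 4.3 shows that both orders are optimal.

## 7 Conclusion and discussion

For third-order tensors, one effective resistance decides whether a set of Kronecker columns gives a reliable range finder. The sketching cost sought in [7] is attainable for all tensors once pendant edges are added. The resulting sketch is nonadaptive and needs only a constant factor more columns than an unstructured Gaussian matrix.

The constants in Theorems 4.1(a) and 6.1 are very large, and we have not optimized them or run numerical experiments. Only Theorem 4.2(a) gives a directly usable value of $L$. For $N\ge4$ we have found an optimal pattern but have not classified all patterns. Lemma 5.5 suggests a candidate for the general law, and we do not know whether it is always sharp.
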